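# Outlier-Resistant Confidence Bands of Asymptotically Minimal Width for the Conditional Average Treatment Effect under Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mo and Wang (2026) obtained outlier-resistant pointwise intervals for the conditional average treatment effect (CATE) from the asymptotic normality of an undersmoothed local M-estimator. We keep their unconfoundedness, positivity and symmetry assumptions. For outcome centers in a known Hölder ball of order $\beta$ on a $d$-dimensional domain, we construct a simultaneous confidence band. At every sample size, its coverage is at least the nominal level less the probability that the fitted propensity score misses a stated tolerance. Under continuity conditions and a sufficiently accurate propensity fit, its maximal half-width is at most $\{C^*+o_p(1)\}(\log n/n)^{\beta/(2\beta+d)}$. We give a variational formula for $C^*$ and prove that it is the local minimax constant. Neither bound requires the errors to have a density or any moment. At a preassigned point, the band is of smaller order than the undersmoothed intervals. A doubly robust version attains the same constant with consistent nuisance fits satisfying a product-rate condition. When the error densities have jumps or certain power singularities, the first band is narrower by a power of $n$.

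**Key words and phrases:** Conditional average treatment effect, Confidence band, Double robustness, Minimax constant, Outlier resistance, Symmetry.

## 1. Introduction

Studies in medicine and the social sciences often ask how the effect of an intervention changes with a few characteristics, such as age, although many more covariates are needed to remove confounding. The answer is described by the reduced dimensional conditional average treatment effect (CATE). Abrevaya et al. (2015) estimated it by inverse probability weighting (IPW). Lee et al. (2017) and Fan et al. (2022) used augmented weighting (AIPW) and derived asymptotic simultaneous bands. These methods average the outcome, so they need moment conditions and are sensitive to outliers.

Mo and Wang (2026) replaced the local average by a local M-estimator. They assume that each potential outcome is symmetric given the $d$ conditioning covariates. Their main result, Theorem 5 and its extension to the CATE, is asymptotic normality at a fixed point. The rate is $(nh^d)^{-1/2}$, where $nh^{2s+d}\to0$ and $s$ is the order of smoothness, and the variance depends on a loss chosen in advance. Qiu et al. (2026) obtained pointwise normality for an orthogonal Huber forest, assuming a varying-coefficient model and symmetry given all covariates. Neither paper gives simultaneous or finite-sample coverage, or determines the best attainable precision. Mo and Wang regard a loss of efficiency relative to AIPW as the cost of robustness, and they leave open the construction of an efficient, doubly robust and outlier-resistant method.

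Several of our ideas come from problems without confounding. Stone (1975) showed that a center of symmetry can be estimated efficiently without knowing the error law. Korostelev (1993) and Donoho (1994) found exact supremum-norm constants under Gaussian noise, and we use their rescaling and many-bump arguments. Bands obtained by inverting multiscale tests appear in Dümbgen (2003), and Rohde (2008) studied multiscale tests under symmetric errors. Armstrong and Kolesár (2018) developed inference that bounds the smoothing bias instead of undersmoothing. Our test statistics are products of the kind used in testing by betting (Waudby-Smith and Ramdas, 2024). Faster rates under irregular errors are studied by Meister and Reiß (2013) for regression, and by Compton and Valiant (2025) and Wang and Gao (2026) for a single location parameter.

The CATE problem differs from these because symmetry holds only after the remaining confounders are averaged out. The observed outcomes in either arm need not be symmetric, and the two arms are linked through their common covariate distribution. For centers in a known Hölder ball, our contributions are as follows.

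1. We construct a simultaneous band with a finite-sample coverage bound, together with a doubly robust version (Theorems 1 and 2).
2. Under continuity conditions and accurate nuisance fits, we determine the local minimax width, including its constant, and show that both bands attain it (Theorems 3 and 4). This is the main result. The constant never exceeds the one associated with the variance of Mo and Wang or of AIPW, and it can be smaller by an arbitrarily large factor.
3. Under the same continuity conditions and a correct parametric propensity model, our interval and point estimator at a preassigned point are accurate to $o_p\{(nh^d)^{-1/2}\}$ for every bandwidth permitted by Mo and Wang (Theorem 3).
4. For singular error densities, the first band attains a polynomially faster rate, even with a small nonvanishing error in the propensity score (Theorem 5).

Section 2 gives the model and the band. Section 3 treats coverage, Section 4 treats width, and Section 5 concludes. All proofs are in the Supplementary Materials.

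## 2. Outlier-Resistant CATE Bands

### 2.1 The Reduced Dimensional CATE

We observe $n$ independent copies of $(X,T,Y)$, where $T\in\{0,1\}$ and $Y=Y^{(T)}$. Write $X=(V,W)\in\mathbb R^d\times\mathbb R^{p-d}$, where $V$ contains the conditioning covariates. Let $E_v$ denote expectation given $V=v$, and put
$$\pi_t(x)=P(T=t\mid X=x),\qquad A=1/\pi_T(X).$$
Fix a bounded open convex set $U\subset\mathbb R^d$, a closed cube $S\subset U$, and a point $v_0\in S$.

For $\beta>0$, let $\beta_0=\lceil\beta\rceil-1$ and define the Hölder seminorm
$$[f]=\max_{|j|=\beta_0}\ \sup_{v\ne v'}\frac{|\partial^jf(v)-\partial^jf(v')|}{|v-v'|^{\beta-\beta_0}}.$$
For a given $L>0$, let $\Theta$ be the set of pairs $\theta=(\theta_0,\theta_1)$ of functions on $U$ with $[\theta_t]\le L$. Let $\Theta_\infty$ be the same class on $\mathbb R^d$.

**Assumption 1.** $(Y^{(0)},Y^{(1)})\perp T\mid X$, and $\pi_0,\pi_1\ge c_\pi>0$.

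**Assumption 2.** There is $\mu\in\Theta$ such that $\varepsilon_t=Y^{(t)}-\mu_t(V)$ is symmetric about zero given $V=v$, for $t=0,1$ and all $v\in U$.

The target is $\tau=\mu_1-\mu_0$. It equals $E_v(Y^{(1)}-Y^{(0)})$ whenever the means exist. Assumption 2 allows any proportion of symmetric outliers of any size.

### 2.2 Identification

A *test function* is a bounded measurable function of the form
$$G(v,t,w,y)=\psi_t(v,y)+(2t-1)m(v,w)$$
that vanishes for $v\notin U$, where each $\psi_t$ is odd in $y$. Since $E(A1\{T=t\}\mid X,Y^{(0)},Y^{(1)})=1$, we have
$$E_v\{A\,G(v,T,W,\varepsilon_T)\}=\sum_tE_v\psi_t(v,\varepsilon_t)=0.\tag{2.1}$$
The term in $m$ is the augmentation of Robins et al. (1994). Mo and Wang use (2.1) with one $\psi$ and $m=0$. We use countably many test functions at once.

### 2.3 Construction of the Band

A *score* is a function $H(t,w,y)=\psi_t(y)+(2t-1)m(w)$, where $m$ is bounded and continuous, and $\psi_t$ is odd and bounded with two bounded continuous derivatives. Let $\mathcal S$ be the set of scores. In the countable subset $\mathcal S_0$, each $\psi_t$ is a rational linear combination of $\arctan y$ and functions $\sin(qy)$, and $m$ is a rational linear combination of functions $\cos(q^\top w)$ and $\sin(q^\top w)$. All frequencies are rational.

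A *template* is a map $F:\mathbb R^d\to\mathcal S_0$ that is constant on each of finitely many disjoint, bounded, half-open rational boxes and is zero elsewhere. List the templates as $F_1,F_2,\ldots$. For integers $\ell\ge1$, put
$$h_\ell=(\ell/n)^{1/(2\beta+d)},\qquad r_\ell=h_\ell^\beta,\qquad\text{so that }nh_\ell^dr_\ell^2=\ell .$$
Let $p_j=1/\{j(j+1)\}$, and let $q_k\propto(2+|k|)^{-d}\log^{-2}(2+|k|)$ be a probability distribution on $\mathbb Z^d$. We use two families of test functions, with weights $p_G$ summing to one.

*First family.* For $j,\ell\ge1$ and $k\in\mathbb Z^d$, take
$$G(v,\cdot)=r_\ell\,F_j\{(v-v_0)/h_\ell-k\}\,1\{v\in U\},\qquad p_G=p_jp_\ell q_k/2 .$$

*Second family.* Take
$$G(v,t,w,y)=\lambda\,1\{v\in B\cap U,\ t=t'\}\big[1\{y-\zeta(v)\in J\}-1\{-y-\zeta(v)\in J\}\big].$$
Here $\lambda$ is a scalar, $t'\in\{0,1\}$, $B$ is a box, $J$ is a closed interval, and $\zeta$ is a polynomial of degree at most $\beta_0$. All parameters are rational. Order these functions by their largest numerator or denominator in absolute value, and give the $j$th the weight $p_j/2$. This family is needed only in Section 4.3.

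Let $\hat\pi_t$ be positive estimates of $\pi_t$, possibly computed from the same data. For a tolerance $\delta=\delta_n\ge0$, define the event
$$\mathcal E=\big\{|\log\{\hat\pi_t(x)/\pi_t(x)\}|\le\delta\ \text{ for all }t,x\big\}.$$
Call $G$ *admissible* if $e^\delta\|G\|_\infty\le\inf_{t,x}\hat\pi_t(x)$. For $\theta\in\Theta$, write $G_i=G\{V_i,T_i,W_i,Y_i-\theta_{T_i}(V_i)\}$ and define
$$\Lambda(G,\theta)=\sum_{i=1}^n\log\left\{1+\frac{\min(e^{\delta}G_i,e^{-\delta}G_i)}{\hat\pi_{T_i}(X_i)}\right\},\tag{2.2}$$
$$\hat{\mathcal C}_\alpha=\Big\{\theta\in\Theta:\ \Lambda(G,\theta)\le\log\frac1{\alpha p_G}\ \text{ for all admissible }G\text{ in the two families}\Big\}.\tag{2.3}$$

The endpoints of the band at $v$ are the infimum and supremum of $\theta_1(v)-\theta_0(v)$ over $\hat{\mathcal C}_\alpha$. If this set is empty, both are set to zero. We write $\Delta_n(v)$ for the half-width. The endpoints are extrema over a Borel subset of a Polish space, so they are universally measurable.

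The point estimator $\hat\tau$ is the midpoint of the band at the largest $\alpha\in\{1/2,1/4,\ldots\}$ for which $\hat{\mathcal C}_\alpha$ is nonempty. It is set to zero where this is undefined.

## 3. Robustness Analysis

### 3.1 Finite-Sample Coverage

**Theorem 1.** *Under Assumptions 1 and 2, for every $n$ and $\alpha\in(0,1)$,*
$$P(\text{the band contains }\tau\text{ throughout }U)\ge P(\mu\in\hat{\mathcal C}_\alpha)\ge1-\alpha-P(\mathcal E^c).$$

**Remark 1.** With a known propensity score, take $\delta=0$. Coverage is then at least $1-\alpha$ for every $n$. Mo and Wang assume $\sup_x|\hat\pi_1(x)-\pi_1(x)|=O_p(n^{-1/2})$. In that case $\delta_n=n^{-1/2}\log n$ gives $P(\mathcal E)\to1$ and meets the requirements on $\delta_n$ for this band in Section 4.

### 3.2 Double Robustness

Suppose that $\hat\pi_t\ge c'>0$ and estimates $\hat P_t(dy\mid x)$ of the laws of $Y^{(t)}$ given $X=x$ come from an independent sample, on which we condition. Let $\|f\|_{BL}$ be the larger of the supremum norm and the Lipschitz constant of $f$. Let $d_t(x)$ be the associated bounded Lipschitz distance between $\hat P_t(\cdot\mid x)$ and the true law. This distance requires no moments.

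For $G$ in the first family, ignore its component $m$ and put
$$\hat m_t(X)=\int\psi_t\{V,y-\theta_t(V)\}\,\hat P_t(dy\mid X),\qquad B_G(v)=\max_t\|\psi_t(v,\cdot)\|_{BL},$$
$$\Gamma=\sum_t\left[\frac{1\{T=t\}}{\hat\pi_t(X)}\big[\psi_t\{V,Y-\theta_t(V)\}-\hat m_t(X)\big]+\hat m_t(X)\right].$$
The *doubly robust band* is obtained from (2.3) with the statistic $\sum_i\log\{1+\Gamma_i-\delta B_G(V_i)\}$. It uses only those $G$ in the first family for which $(2+2/c'+\delta)\sup_vB_G(v)\le1$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and*
$$\sup_{v\in U}\sum_tE_v\big\{|\pi_t(X)/\hat\pi_t(X)-1|\,d_t(X)\big\}\le\delta.\tag{3.1}$$
*Then, for every $n$, the doubly robust band contains $\tau$ throughout $U$ with probability at least $1-\alpha$.*

In particular, (3.1) holds with $\delta=0$ if either the propensity score or the outcome laws are exact.

## 4. Asymptotic Properties of the Band

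Throughout this section, $\alpha$ is fixed and
$$\kappa=\frac d{2\beta+d},\qquad\rho_n=\Big(\frac{\log n}n\Big)^{\beta/(2\beta+d)}.$$

**Assumption 3.** On $U$, the covariate $V$ has a continuous positive density $g$. The function $\pi_1$ is continuous. The law $R_{t,v}$ of $(W,\varepsilon_t)$ given $V=v$ is weakly continuous in $v\in U$.

### 4.1 The Optimal Width

For a score $H$, define its slope and variance by
$$a_v(H)=\big(E_v\psi_0'(\varepsilon_0),\,E_v\psi_1'(\varepsilon_1)\big)^\top,\qquad Q_v(H)=\sum_tE_v\frac{H(t,W,\varepsilon_t)^2}{\pi_t(v,W)}.$$
The information about a displacement $b\in\mathbb R^2$ of the two centers is
$$I_v(b)=\sup_{H\in\mathcal S}\{2b^\top a_v(H)-Q_v(H)\}\in[0,\infty].\tag{4.1}$$
This extends the variational definition of Fisher information in Huber (1981). The two arms are coupled through the shared function $m$. Set
$$\omega(v)=\sup\Big\{\varphi_1(0)-\varphi_0(0):\ \varphi\in\Theta_\infty,\ \ g(v)\!\int I_v\{\varphi(z)\}\,dz\le2\kappa\Big\},\qquad C^*=\sup_{v\in S}\omega(v).\tag{4.2}$$

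Let $P$ satisfy Assumptions 1–3. We say that laws $P_n$ *approach* $P$ if they satisfy the same assumptions, have the same propensity score and law of $V$ as $P$, and have error laws such that $R_{n,t,v_n}\to R_{t,v}$ weakly whenever $v_n\to v\in U$. Their centers may be any elements of $\Theta$.

**Theorem 3.** *Under Assumptions 1–3, $C^*<\infty$ and the following hold.*

*(a) If $\delta_n=o(n^{-\beta/(2\beta+d)})$ and $P(\mathcal E)\to1$, then*
$$\Delta_n(v_0)+|\hat\tau(v_0)-\tau(v_0)|=O_p(n^{-\beta/(2\beta+d)}).$$

*(b) Let $P_n$ approach $P$, for example $P_n=P$. If $\delta_n=o(\rho_n)$ and $P_n(\mathcal E)\to1$, then for every $C>C^*$,*
$$P_n\Big\{\sup_{v\in S}\Delta_n(v)\le C\rho_n\Big\}\to1 .$$

*(c) The conclusion of (b) holds for the doubly robust band if, under $P_n$, condition (3.1) holds with $\delta_n=o(\rho_n)$ and $\sup_{v\in U}E_v(|\hat\pi_t-\pi_t|+d_t)\to0$ for $t=0,1$.*

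No other valid procedure has a smaller constant.

**Theorem 4.** *Let $P$ satisfy Assumptions 1–3, and let $0<C<C^*$. There are finite sets of laws $\mathcal P_n$ such that every sequence $P_n\in\mathcal P_n$ approaches $P$ and, for every sequence of bands,*
$$\min_{P_n\in\mathcal P_n}P_n(\text{throughout }S,\text{ the band contains }\tau\text{ and has half-width at most }C\rho_n)\to0 .$$
*The bands may depend on the true $g$ and $\pi_1$.*

Thus any band with coverage $1-\alpha$ on $\mathcal P_n$ has maximal half-width above $C\rho_n$ with probability at least $1-\alpha-o(1)$ under some member of $\mathcal P_n$.

The band need not estimate the optimal score, for the following reason. Simultaneous inference over locations already adds about $\kappa\log n$ to the threshold in (2.3). Any fixed template adds only a constant, so the search over losses, augmentations and kernels has no first-order cost.

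### 4.2 Comparison with a Fixed Loss

Take $\beta=s$. The bandwidth condition $nh^{2s+d}\to0$ of Mo and Wang implies $n^{-s/(2s+d)}=o\{(nh^d)^{-1/2}\}$. Theorem 3(a) therefore gives
$$\sqrt{nh^d}\,\{\hat\tau(v_0)-\tau(v_0)\}\xrightarrow{P}0,\qquad\sqrt{nh^d}\,\Delta_n(v_0)\xrightarrow{P}0,$$
whereas their estimator has a nondegenerate normal limit on this scale. We do not need an error density or a differentiable $g$. We impose smoothness directly on the centers and use the continuity in Assumption 3.

**Remark 2.** If only $[\mu_t]<\infty$ is known, replace $L$ by $L_n\to\infty$. Theorem 1 then applies for all large $n$, and the proof of Theorem 3(a) gives the same bound with an extra factor $L_n$. For any given bandwidth sequence, the comparison above persists if $L_n$ grows slowly enough.

The gain is not only due to avoiding undersmoothing. Suppose a score has slope $(-1,1)^\top$ and variance $\sigma^2$. Taking its multiples in (4.1) gives $I_v(b)\ge(b_1-b_0)^2/\sigma^2$, and hence
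$$\omega(v)\le\omega_\sigma(v):=\sup\Big\{f(0):\ [f]\le2L,\ \ g(v)\!\int f^2\le2\kappa\sigma^2\Big\}.\tag{4.3}$$
The right side is the Korostelev–Donoho constant for noise variance $\sigma^2$.

The choice $\psi_t=(2t-1)\psi/E_v\psi'(\varepsilon_t)$ and $m=0$ gives the variance $\sigma_\tau^2(v)$ of Mo and Wang. When second moments exist, the AIPW variance corresponds to
$$\psi_t(y)=(2t-1)y,\qquad m=-\pi_0E(\varepsilon_1\mid X)-\pi_1E(\varepsilon_0\mid X).$$
Given $V=v$, this is an $L_2$ limit of scores whose slopes converge to $(-1,1)^\top$. So (4.3) holds for both variances.

For an example, let $\pi_1=1/2$, and let the errors be independent of $X$ with a common law of Fisher information $\mathcal I$. Then $m=0$ is optimal and $I_v(b)=\mathcal I|b|^2/2$. By convexity we may take $\varphi_1=-\varphi_0$ in (4.2), and rescaling gives
$$\frac{\omega(v)}{\omega_\sigma(v)}=\left[\mathcal I\,\frac{E\psi(\varepsilon)^2}{\{E\psi'(\varepsilon)\}^2}\right]^{-\beta/(2\beta+d)}.$$
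For Cauchy errors this ratio is below one for every monotone $\psi$, since the Cauchy score is not monotone. For the mixture $\frac12N(-1,u^2)+\frac12N(1,u^2)$, the ratio tends to zero as $u\to0$, both for AIPW and for each fixed $\psi$ allowed by Mo and Wang.

### 4.3 Faster Rates for Singular Errors

We next consider singularities of the type studied by Ibragimov and Has'minskii (1981).

**Assumption 4.** There are $\gamma\in(0,2)$ and functions $\xi_t$ on $U$ with $[\xi_t]<\infty$ for which the following holds. Within a fixed distance of $\xi_t(v)$, the law of $\varepsilon_t$ given $V=v$ has a density $f_t(\cdot\mid v)$, and
$$u^{1-\gamma}f_t\{\xi_t(v)\pm u\mid v\}\to c_t^\pm(v)\quad\text{as }u\downarrow0,$$
uniformly on $U$. The functions $c_t^\pm$ are continuous, and $c_t^++c_t^->0$. If $\gamma=1$, then $c_t^+\ne c_t^-$ everywhere.

Put $\rho_{n,\gamma}=(\log n/n)^{\beta/(\gamma\beta+d)}$. The band of Section 2.3 does not use $\gamma$, $\xi_t$ or $c_t^\pm$.

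**Theorem 5.** *Suppose Assumptions 1–4 hold.*

*(a) There is $\delta_0>0$, depending on $P$, such that $\sup_{v\in S}\Delta_n(v)=O_p(\rho_{n,\gamma})$ whenever $\delta_n\le\delta_0$ and $P(\mathcal E)\to1$.*

*(b) Suppose also that the squared Hellinger distance between the laws of $(W,\varepsilon_1)$ and $(W,\varepsilon_1+u)$ given $V=v$ is $O(|u|^\gamma)$, uniformly in $v$. Let $P_\theta$ be $P$ with its centers replaced by $\theta$. Then there is $c>0$ such that every sequence of bands satisfies*
$$\inf_{\theta\in\Theta}P_\theta(\text{throughout }S,\text{ the band contains }\theta_1-\theta_0\text{ and has half-width at most }c\rho_{n,\gamma})\to0.$$

For example, let the errors be independent of $X$ and uniform on $[-1,1]$, apart from a fraction less than one of centered normal or Cauchy outliers. Both parts apply with $\gamma=1$. For $\beta=2$ and $d=1$, the band has width of order $(\log n/n)^{2/3}$, while the intervals of Mo and Wang shrink more slowly than $n^{-2/5}$.

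## 5. Conclusions and Future Directions

In the symmetric model, under Assumption 3 and with accurate nuisance fits, resistance to outliers has no first-order cost in band width. Bounded test functions attain the local minimax constant, and they can do so in a doubly robust way. This answers the efficiency question of Mo and Wang for the criterion of maximal width.

Several limitations remain. The finite-sample guarantee and the exact constant require $\beta$ and $L$ to be given, and some restriction of this kind is unavoidable for honest inference (Low, 1997). At a single point we prove a rate but not an optimal constant. Asymmetric contamination is not covered. Finally, (2.3) is an infinite-dimensional optimization problem, and we provide neither an efficient algorithm nor a numerical study. Keeping only finitely many test functions preserves the coverage bounds, which gives a starting point for computation.

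## Supplementary Materials

Below, $c$ and $C$ denote positive constants that do not depend on $n$, except where $C$ is the constant in a theorem. We write $\varepsilon_i=Y_i-\mu_{T_i}(V_i)$. Fix a closed cube $S'\subset U$ that contains $S$ in its interior.

### S1. Proofs of Theorems 1 and 2

Consider the nonrandom set of test functions with $\|G\|_\infty\le\inf_{t,x}\pi_t(x)$. For such $G$ and $\theta=\mu$, the product $\prod_i(1+A_iG_i)$ is nonnegative and has mean one by (2.1). By Markov's inequality and a union bound, with probability at least $1-\alpha$ each such product is at most $1/(\alpha p_G)$.

On $\mathcal E$, every admissible $G$ belongs to this set, and
$$0\le1+\min(e^\delta G_i,e^{-\delta}G_i)/\hat\pi_{T_i}(X_i)\le1+A_iG_i.$$
Hence $\mu\in\hat{\mathcal C}_\alpha$ on the intersection of the two events. This proves Theorem 1.

For Theorem 2, take $\theta=\mu$ and put $m_t=E\{\psi_t(V,\varepsilon_t)\mid X\}$. Then
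$$E(\Gamma\mid X)=\sum_t\big\{m_t+(\pi_t/\hat\pi_t-1)(m_t-\hat m_t)\big\}.\tag{S.1}$$
We have $E_vm_t=0$ and $|m_t-\hat m_t|\le B_Gd_t$, so $E_v\Gamma\le\delta B_G(v)$. Also $|\Gamma|\le(2+2/c')B_G$. The factors $1+\Gamma_i-\delta B_G(V_i)$ are thus independent and nonnegative, with mean at most one. The same union bound applies. ∎

### S2. Preliminary Bounds

Suppose $\mathcal E$ holds, $\delta\le1$ and $\|G\|_\infty\le c_\pi e^{-2}/2$. Then $G$ is admissible, and the $i$th summand of (2.2) equals
$$A_iG_i-\tfrac12A_i^2G_i^2+O(\delta|G_i|+|G_i|^3).\tag{S.2}$$

If $P_n$ approaches $P$ and $f$ is bounded and continuous, the conditional mean of $f(v,W,\varepsilon_t)$ under $P_n$ converges to that under $P$, uniformly on compact subsets of $U$. The limit is continuous in $v$. Both facts follow by considering sequences $v_n\to v$.

For $0\le u\le1$ we have $1+(y+u)^2\le3(1+y^2)$. By symmetry, there is therefore $c_1>0$ such that, for large $n$ and all $v$ in a neighborhood of $S'$,
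$$E_v\arctan(\pm\varepsilon_t+s)\ge c_1\min(s,1),\qquad s\ge0.\tag{S.3}$$

**Lemma 1.** *(i) For $\eta\in(0,1/2]$ there are an integer $N_\eta$ and a constant $K_\eta$, depending only on $(\eta,\beta,d)$, with the following property. Let $[D]\le2L$ on a cube of side $h$, and let $\|D\|$ be the supremum of $|D|$ on that cube. If $\|D\|\ge K_\eta Lh^\beta$, then on one of its $N_\eta^d$ congruent subcubes, $D$ has constant sign and $|D|\ge(1-\eta)\|D\|$.*

*(ii) On a unit cube, bounds on $[f]$ and $\int f^2$ imply bounds on $f$ and its derivatives up to order $\beta_0$.*

*Proof.* In (i), $D$ differs from its Taylor polynomial by at most $CLh^\beta$. For large $K_\eta$, that polynomial is bounded by $2\|D\|$. By equivalence of norms on polynomials, its gradient is bounded by $C\|D\|/h$. The oscillation of $D$ on a subcube is thus at most $C\|D\|/N_\eta+2CLh^\beta$, which is at most $\eta\|D\|$ for large $N_\eta$ and $K_\eta$. Take a subcube whose closure contains a maximizer of $|D|$. Part (ii) follows from Taylor's formula and the same equivalence of norms. ∎

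**Lemma 2.** *Let $P_n$ approach $P$, with $P_n(\mathcal E)\to1$. There are constants $\delta_0>0$ and $C$ such that, if $\delta\le\delta_0$, then with probability tending to one,*
$$\sup_{\theta\in\hat{\mathcal C}_\alpha}\max_t\sup_{S'}|\theta_t-\mu_t|\le C\{(1+L)\rho_n+\delta\}.$$
*If $\delta=o(r_1)$, then $\sup_{\theta\in\hat{\mathcal C}_\alpha}\max_t|\theta_t(v_0)-\mu_t(v_0)|=O_p\{(1+L)r_1\}$, even if $L$ depends on $n$.*

*Proof.* Take $\ell=\lceil\log n\rceil$, $h=h_\ell$ and $r=r_\ell$. Divide each cube $v_0+h(k+[0,1)^d)$ that meets $S'$ into $N_{1/2}^d$ subcubes. With probability tending to one, each subcube $B$ contains $n_B\ge cnh^d$ of the $V_i$.

Let $s=M(r+\delta)$. We choose $M$ large below, and then $\delta_0$ so that $s\le1$ for large $n$. Given the $V_i$, Hoeffding's inequality and (S.3) show that, for each $B$, arm $t$ and sign $\varsigma$,
$$\sum_{V_i\in B}A_i1\{T_i=t\}\arctan(\varsigma\varepsilon_i+s)\ge c_1sn_B/2\tag{S.4}$$
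except with probability at most $\exp(-cM^2\ell)$. There are $O(n)$ choices, so for large $M$ all these inequalities hold with probability tending to one.

Suppose $D=\theta_t-\mu_t$ has $\|D\|\ge\max(K_{1/2}Lr,2s)$ on some cube. By Lemma 1, $-\varsigma D\ge s$ on a subcube $B$ for some sign $\varsigma$. Take
$$G(v,t'',w,y)=\varsigma r\,1\{v\in B,\ t''=t\}\arctan y,$$
which belongs to the first family. Monotonicity of $\arctan$, (S.2) and (S.4) give, for large $M$,
$$\Lambda(G,\theta)\ge rn_B\{c_1s/2-C(r+\delta)\}\ge cM\ell.$$
Only finitely many templates occur, and $|k|=O(1/h)$, so the thresholds are at most $C\ell$. For large $M$ it follows that $\theta\notin\hat{\mathcal C}_\alpha$. This proves the first claim.

For the second claim, repeat the argument with $\ell=1$ and the single cube $k=0$. The thresholds are now bounded, and the exceptional probability is at most $C\exp(-cM^2)+o(1)$. None of these constants depends on $L$. ∎

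### S3. Proof of Theorem 3

Taking $\psi_t$ to be a small multiple of $b_t\arctan$ and $m=0$ in (4.1) gives
$$I_v(b)\ge c|b|^2,\qquad v\in S.\tag{S.5}$$
Lemma 1(ii) now shows that $C^*<\infty$.

**Part (a).** Lemma 2 bounds $\Delta_n(v_0)$. If $\alpha=2^{-j}$ and $\mu\in\hat{\mathcal C}_\alpha$, the set defining $\hat\tau$ is contained in $\hat{\mathcal C}_\alpha$. Then $|\hat\tau(v_0)-\tau(v_0)|$ is at most twice the half-width at that $\alpha$. Apply Theorem 1 and let $j$ be large.

**Part (b).** For a template $F$, put
$$\mathcal J_v(\varphi,F)=g(v)\int\big[2\varphi(z)^\top a_v\{F(z)\}-Q_v\{F(z)\}\big]dz.$$

*Step 1. For continuous $\varphi$, $\sup_F\mathcal J_v(\varphi,F)=g(v)\int I_v(\varphi)$.*

The supremum in (4.1) may be restricted to $\mathcal S_0$. To see this, cut off a score smoothly, extend it periodically with period a large multiple of the period of the sine, take Fejér means, and round the coefficients. This approximates $\psi_t$, $\psi_t'$ and $m$ boundedly and pointwise, so the slopes and variances converge.

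List $\mathcal S_0$ as $H_1=0,H_2,\ldots$. The function
$$z\mapsto\max_{i\le j}\{2\varphi(z)^\top a_v(H_i)-Q_v(H_i)\}$$
is continuous and nonnegative. Choosing a maximizer at one point of each box in a fine partition of $[-j,j)^d$ gives templates that approximate its integral over that cube. Monotone convergence proves the inequality "$\ge$". The reverse inequality is immediate.

*Step 2. Fix $\eta>0$ and $M<\infty$. Let $R_j\ge j$ be integers such that $[-R_j,R_j]^d$ contains the supports of $F_1,\ldots,F_j$. Then some $j$ has the following property. If $v\in S$, if $\varphi$ is defined on $[-R_j,R_j]^d$ with $|\varphi_t|\le M$ and $[\varphi_t]\le L$, and if*
$$\max_{i\le j}\mathcal J_v(\varphi,F_i)\le2\kappa+1/j,$$
*then $\varphi_1-\varphi_0\le C^*+\eta$ on $[0,1]^d$.*

Otherwise there is a counterexample for every $j$. By Lemma 1(ii) and the Arzelà–Ascoli theorem, a subsequence has limits $v\in S$, $\varphi\in\Theta_\infty$ and $z_0\in[0,1]^d$ with $\varphi_1(z_0)-\varphi_0(z_0)\ge C^*+\eta$. By Assumption 3, $\mathcal J_v(\varphi,F)\le2\kappa$ for every $F$. By Step 1, $\varphi(\cdot+z_0)$ is feasible in (4.2). This is a contradiction.

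*Step 3. Expansion of the statistic.*

Take $\ell=\lceil\log n\rceil$, $h=h_\ell$ and $r=r_\ell\sim\rho_n$. By Lemma 2, we may work on the event that $\mathcal E$ holds and $|\theta_t-\mu_t|\le Mr$ on $S'$ for all $\theta\in\hat{\mathcal C}_\alpha$. For $v\in S$, let $k$ be the coordinatewise integer part of $(v-v_0)/h$, and put
$$z_i=(V_i-v_0)/h-k,\qquad\varphi^\theta(z)=(\theta-\mu)\{v_0+h(k+z)\}/r.$$

Fix a template $F$, and let $G$ be its test function at $(\ell,k)$. Write $F_{[i]}=F(z_i)(T_i,W_i,\varepsilon_i)$, and let $F'_{[i]}$ be the derivative in the last argument. On the support of $F$,
$$G_i=rF_{[i]}-r^2\varphi^\theta_{T_i}(z_i)F'_{[i]}+O(r^3).$$
With probability tending to one, that support contains $O(nh^d)$ of the $z_i$, uniformly in $k$. Since $r^2/\ell=1/(nh^d)$, (S.2) gives
$$\frac{\Lambda(G,\theta)}\ell=Z_k(F)-\frac1{nh^d}\sum_i\Big\{A_i\varphi^\theta_{T_i}(z_i)F'_{[i]}+\tfrac12A_i^2F_{[i]}^2\Big\}+O(r+\delta/r).$$
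Here $Z_k(F)=r\ell^{-1}\sum_iA_iF_{[i]}$ does not depend on $\theta$, and $Z_k(-F)=-Z_k(F)$.

By Lemma 1(ii), the functions $\varphi^\theta$ are bounded and equicontinuous on the support of $F$. Approximating them by step functions on a fixed fine partition reduces the sum to finitely many local averages of bounded variables that do not involve $\theta$. Bernstein's inequality controls these averages uniformly over the $O(h^{-d})$ values of $k$, because $nh^d/\log n\to\infty$. Their means converge by the uniform convergence noted in Section S2. Thus, uniformly in $v\in S$ and $\theta\in\hat{\mathcal C}_\alpha$,
$$\frac{\Lambda(G,\theta)}\ell\ge Z_k(F)-g(v)\int\Big[\varphi^\theta(z)^\top a_v\{F(z)\}+\tfrac12Q_v\{F(z)\}\Big]dz-o_p(1).\tag{S.6}$$

*Step 4. Cancellation of the noise.*

For fixed $F$, the threshold satisfies
$$\log\{1/(\alpha p_G)\}\le d\log(1/h)+O(\log\log n)=\{\kappa+o(1)\}\ell.$$
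Let $\theta,\theta'\in\hat{\mathcal C}_\alpha$. Apply (S.6) to $(-F,\theta)$ and to $(F,\theta')$, and add. The terms $Z_k$ cancel, leaving
$$\mathcal J_v(\varphi,F)\le2\kappa+o_p(1),\qquad\varphi=(\varphi^\theta-\varphi^{\theta'})/2.$$
The center $\mu$ also cancels from $\varphi$, so $[\varphi_t]\le L$. Moreover, $|\varphi_t|\le M$ on any fixed cube once $n$ is large.

Use this bound for the finitely many templates of Step 2, and evaluate $\varphi$ at $(v-v_0)/h-k\in[0,1]^d$. With probability tending to one,
$$\tfrac12\{(\theta_1-\theta_0)(v)-(\theta_1'-\theta_0')(v)\}\le(C^*+\eta)r$$
for all $v\in S$ and $\theta,\theta'\in\hat{\mathcal C}_\alpha$. This proves (b).

**Part (c).** It suffices to prove the bound $|\theta_t-\mu_t|\le Mr$ on $S'$ and inequality (S.6) for the new statistic. Steps 1, 2 and 4 are unchanged.

*The preliminary bound.* Use the arctangent tests of Lemma 2. We treat $\varsigma=1$, since the other sign follows by reflecting the outcome. Let $\Gamma(s)$ be the $t$th summand of $\Gamma$ for $\psi_t=\arctan$ and $\theta_t=\mu_t-s$. It is bounded and $C$-Lipschitz in $s$. By (S.1) and (S.3),
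$$E_v\Gamma(s)\ge c_1\min(s,1)-2\delta.$$
With $D=\theta_t-\mu_t$, the statistic on a subcube $B$ is at least
$$r\sum_{V_i\in B}\big[\Gamma_i\{-D(V_i)\}-C(r+\delta)\big].$$

The error laws are asymptotically tight uniformly near $S'$, and $E_vd_t\to0$ uniformly. Both $\arctan(\varepsilon_t+s)$ and its fitted conditional mean increase to $\arctan(\infty)>3/2$. Hence there is a fixed $s_*\ge1$ with $E_v\inf_{s\ge s_*}\Gamma(s)\ge1$ for large $n$. If $\|D\|\ge2s_*$ on a cube, Lemma 1 gives a subcube on which $-D\ge s_*$. Hoeffding's inequality, applied to $\inf_{s\ge s_*}\Gamma_i(s)$, then shows that all such $\theta$ are rejected with probability tending to one.

Now suppose $Mr\le\|D\|<2s_*$. Let $u$ be the smallest multiple of $r$ that is at least $\|D\|$. For $M\ge\max(K_\eta L,1/\eta)$, Lemma 1 gives a subcube on which $|{-D}-u|\le2\eta u$. On it, the summands are at least
$$\Gamma_i(u)-2C\eta u-C(r+\delta).$$
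Since $u\le3s_*$, their conditional mean is at least $cu$ if we first take $\eta$ small and then $M$ large. Hoeffding's inequality shows that the statistic is at least $cM\ell$, except with probability $\exp(-cM^2\ell)$. There are polynomially many choices of $u$ and the subcube. For large $M$, all such $\theta$ are therefore rejected with probability tending to one.

*The expansion.* In Step 3, replace $A_iF_{[i]}$ by the doubly robust expression $\Gamma_i^F$ built from $F$ at $\theta=\mu$. It is linear in $F$, and the remainder bounds are unchanged. The derivative terms are the corresponding expressions built from $\psi_t'$. By the identity (S.1), their conditional means are $E_v\psi_t'(\varepsilon_t)+O(\delta)$.

It remains to bound the second moment. For a score $H$, let $\Gamma^*$ be the version of $\Gamma^H$ that uses the true nuisance functions. The consistency condition and boundedness give $E_v(\Gamma^H)^2=E_v(\Gamma^*)^2+o(1)$ uniformly. The difference $AH-\Gamma^*$ has the form $(2T-1)A\tilde m(X)$, which has mean zero given $X$. Also, $E(\Gamma^*\mid X,T)=m_0+m_1$ does not depend on $T$. Thus $\Gamma^*$ is orthogonal to the difference, and
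$$E_v(\Gamma^*)^2\le E_v(AH)^2=Q_v(H)+o(1).$$
This gives (S.6). ∎

### S4. Proof of Theorem 4

Choose $v^*\in S$ with $\omega(v^*)>C$. In Steps 1 and 2 we condition on $V=v^*$ and write $I=I_{v^*}$.

*Step 1. Smoothing the error laws.*

Let $\nu$ be the standard logistic density, which satisfies $|\nu'|\le\nu$ and $|\nu''|\le\nu$. Let $Z\sim\nu$ be independent of everything else, and fix $\sigma\in(0,1)$. Replace $\varepsilon_t$ by $\varepsilon_t+\sigma Z$ with probability $1-\sigma$, and by $Z$ otherwise. The new errors are symmetric. Their densities $f_t(y\mid w)$ given $W=w$ satisfy
$$f_t\ge\sigma\nu,\qquad|f_t'|\le f_t/\sigma,\qquad|f_t''|\le f_t/\sigma^2.$$

Their information $I^\sigma$ satisfies
$$I^\sigma(b)\le I(b)+\sigma|b|^2.\tag{S.7}$$
Indeed, the objective in (4.1) is linear in the error laws. For the first mixture component, put $\bar\psi_t(y)=E\psi_t(y+\sigma Z)$. Under the original laws, $(\bar\psi_0,\bar\psi_1,m)$ has the same slope and, by Jensen's inequality, no larger variance. The objective for this component is therefore at most $I(b)$. For the second component, $Q\ge\sum_tE\psi_t(Z)^2$. Integration by parts gives $|E\psi_t'(Z)|\le\{E\psi_t(Z)^2\}^{1/2}$, so the objective is at most $|b|^2$.

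*Step 2. Least favorable perturbations that preserve symmetry.*

Under the smoothed laws, give pairs $u=(u_0,u_1)$ of square-integrable functions of $(w,y)$ the inner product
$$\langle u,u'\rangle=\sum_tE\{\pi_t(v^*,W)\,u_t(W,\varepsilon_t)\,u_t'(W,\varepsilon_t)\}.$$
Let $\mathcal V$ be the closed span of $\mathbf 1=(1,1)$ and the pairs $H/\pi=(H(t,\cdot)/\pi_t)_{t=0,1}$ for $H\in\mathcal S$. Then $u\in\mathcal V^\perp$ if and only if
$$Eu_t=0,\qquad E(u_0\mid W)=E(u_1\mid W),\qquad E(u_t\mid\varepsilon_t=y)\text{ is even in }y.\tag{S.8}$$

Bounded pairs are dense in $\mathcal V^\perp$. To see this, define a linear map in two stages. First subtract from each $u_t$ its mean and the odd part of $E(u_t\mid\varepsilon_t=y)$. Then subtract from the resulting $u_1$ the function
$$\{E(u_1\mid W=w)-E(u_0\mid W=w)\}\,\nu(y)/f_1(y\mid w).$$
The second stage equalizes the conditional means given $W$. It leaves $E(u_1\mid\varepsilon_1)$ unchanged, because the term in braces has mean zero. The map thus takes values in $\mathcal V^\perp$ and is the identity there. Since $\nu/f_1\le1/\sigma$, it is continuous and preserves boundedness. Applying it to bounded approximations proves density.

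Put $\lambda^b=(-b_tf_t'/f_t)_{t=0,1}$. Integration by parts gives $\langle\lambda^b,H/\pi\rangle=b^\top a(H)$, and $\|H/\pi\|^2=Q(H)$. The pair $\mathbf 1$ is orthogonal to $\lambda^b$ and to every $H/\pi$. Hence $I^\sigma(b)$ is the squared norm of the projection of $\lambda^b$ on $\mathcal V$.

For each of the two coordinate vectors $b$, approximate the projection of $-\lambda^b$ on $\mathcal V^\perp$ by a bounded element, and extend linearly. By (S.7), this gives bounded $u^b\in\mathcal V^\perp$, linear in $b$, such that
$$q(b):=\|\lambda^b+u^b\|^2\le I(b)+2\sigma|b|^2.\tag{S.9}$$

For small $b$, let $R_t^b$ have density $1+u_t^b$ with respect to the smoothed law of $(W,\varepsilon_t)$. By (S.8), $R_0^b$ and $R_1^b$ are probability laws with the same $W$-marginal and symmetric error marginals.

Give the outcomes centers $b$ and error laws $R_t^b$, and assign treatment with probability $\pi_1(v,W)$. Relative to $b=0$, the likelihood ratio of $(W,T,Y)$ at $(w,t,y)$ is
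$$1+\mathcal Z_b=\frac{f_t(y-b_t\mid w)}{f_t(y\mid w)}\{1+u_t^b(w,y-b_t)\}.$$
As $b\to0$ and $v\to v^*$,
$$\|\mathcal Z_b\|_\infty=O(|b|),\qquad E_0\mathcal Z_b=0,\qquad E_0\mathcal Z_b^2=q(b)+o(|b|^2).\tag{S.10}$$
The last statement uses the derivative bounds on $f_t$, the continuity of translation in $L_2$ for bounded functions, and the continuity of $\pi_t$.

*Step 3. The alternatives.*

Take a feasible $\varphi$ in (4.2) at $v^*$ with $\varphi_1(0)-\varphi_0(0)>C$. By (S.5) and Lemma 1(ii), its derivatives up to order $\beta_0$ are bounded.

Multiply $\varphi$ by $\chi(z/R)$, where $\chi$ is smooth and compactly supported, $0\le\chi\le1$ and $\chi(0)=1$. This does not increase $\int I(\varphi)$, since $I$ is homogeneous of degree two. By Leibniz's rule, the seminorms increase by at most $o(1)$ as $R\to\infty$. After multiplying by a constant slightly below one, we may assume that $\varphi$ has compact support and
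$$[\varphi_t]\le L,\qquad\varphi_1(0)-\varphi_0(0)>C,\qquad g(v^*)\int I(\varphi)<2\kappa.$$
By (S.9), there is $\eta>0$ such that $g(v^*)\int q(\varphi)\le2\kappa-4\eta$ for all small $\sigma$.

Let $h=\rho_n^{1/\beta}$. Choose $N\asymp(h\log n)^{-d}=n^{\kappa+o(1)}$ points $v_j\in S$ within distance $1/(2\log n)$ of $v^*$, separated by a large fixed multiple of $h$. For $\varsigma\in\{-1,1\}^N$, put
$$\mu^\varsigma(v)=\rho_n\sum_{j=1}^N\varsigma_j\,\varphi\{(v-v_j)/h\}.$$
Call the supports of the summands *cells*. We have $\mu^\varsigma\in\Theta$. For two points in different cells, the Hölder inequality follows from the separation and the boundedness of the derivatives of $\varphi$. For any other pair, only one summand is involved.

Define $P^\varsigma$ to have centers $\mu^\varsigma$ and the same propensity score and law of $V$ as $P$. Its error laws are $R_t^{\mu^\varsigma(v)}$ for $|v-v^*|\le1/\log n$, and $R_{t,v}$ for $|v-v^*|\ge2/\log n$. In between, mix $R_t^0$ and $R_{t,v}$ with a continuous weight common to both arms. Take $\varepsilon_0$ and $\varepsilon_1$ independent given $X$. For large $n$, these laws satisfy Assumptions 1–3.

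*Step 4. The signs cannot be recovered.*

We have $\varsigma_j\tau(v_j)>C\rho_n$ under $P^\varsigma$. If a band contains $\tau$ and has half-width at most $C\rho_n$, its midpoint at each $v_j$ therefore has sign $\varsigma_j$.

Put the uniform prior on $\varsigma$ and condition on all the $V_i$. The cells are then independent, and the observations outside them carry no information about $\varsigma$. The probability of recovering all signs is at most $\prod_j(1-e_j)$, where
$$e_j=\tfrac12E_0\min(\mathcal L_j^+,\mathcal L_j^-)$$
and $\mathcal L_j^\pm$ is the likelihood ratio of cell $j$ under $\varsigma_j=\pm1$, relative to $b=0$.

By Bernstein's inequality, with probability tending to one every cell contains $O(nh^d)$ points and satisfies
$$\frac1{nh^d}\sum_iq\big[\varphi\{(V_i-v_j)/h\}\big]\le2\kappa-3\eta .$$
On this event, (S.10) and $nh^d\rho_n^2=\log n$ show that, under $b=0$, $\log\mathcal L_j^\pm$ has mean at least $-\{\kappa-3\eta/2+o(1)\}\log n$ and variance $O(\log n)$. By Chebyshev's inequality, both likelihood ratios exceed $n^{-\kappa+\eta}$ with probability at least $1/2$. Hence $e_j\ge n^{-\kappa+\eta}/4$, and
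$$\prod_j(1-e_j)\le\exp(-Nn^{-\kappa+\eta}/4)\to0 .$$

This bound does not depend on the band and holds for every small fixed $\sigma$. Let $\sigma=\sigma_n\to0$ so slowly that the probability of recovery and the supremum of the perturbations $u^{\mu^\varsigma(v)}$ still tend to zero. Then every sequence chosen from $\mathcal P_n=\{P^\varsigma\}$ approaches $P$. Since a minimum is at most an average, the theorem follows. ∎

### S5. Proof of Theorem 5

**Part (a).** Fix an arm $t$ and drop it from the notation. Let $\Upsilon_v$ be the measure with density $c^\pm(v)|z|^{\gamma-1}$ on $\pm z>0$. For $j\in\{-1,0,1\}$, put
$$b_j(v)=\Upsilon_v[2j-2,2j]-\Upsilon_v[2j,2j+2].$$
If $\gamma=1$, then $b_0\neq0$. Otherwise at least one of $b_1$ and $b_{-1}$ is nonzero. By continuity, $\max_j|b_j|\ge c_2>0$ on $S'$.

For $u>0$, define
$$\Psi_{j,u}=1\{\varepsilon-\xi(V)\in u[2j-2,2j]\}-1\{-\varepsilon-\xi(V)\in u[2j,2j+2]\}.$$
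By symmetry and Assumption 4, $u^{-\gamma}E_v\Psi_{j,u}\to b_j(v)$ uniformly. So there is $u_0>0$ such that, on each sufficiently small cube in $S'$, some $j$ and sign $\varsigma'$ satisfy
$$\varsigma'E_v\Psi_{j,u}\ge c_2u^\gamma/2\qquad\text{for all }u\le u_0.$$

For $\eta<1/3$, let $\Psi^{(1)}$ indicate that $\varepsilon-\xi(V)$ or $-\varepsilon-\xi(V)$ lies within $3\eta u$ of the set $u\{2j-2,2j,2j+2\}$. Let $\Psi^{(2)}$ indicate that one of them lies in $[-5u,5u]$. After decreasing $u_0$ if necessary,
$$E_v\Psi^{(1)}\le C\eta^{\min(\gamma,1)}u^\gamma,\qquad E_v\Psi^{(2)}\le Cu^\gamma .$$

Cover $S$ by cubes of the grid of side $h=1/\lceil(n/\log n)^{1/(\gamma\beta+d)}\rceil$. By Lemma 2, for small $\delta_0$ we may assume that $D=\theta_t-\mu_t$ satisfies $|D|\le u_0/2$ on $S'$ for all $\theta\in\hat{\mathcal C}_\alpha$.

Suppose $\|D\|\ge Kh^\beta$ on some cube, where $K$ is a large constant. Lemma 1 gives a subcube $B$ on which $D$ has constant sign and $|D|\ge(1-\eta)\|D\|$. We treat $D<0$. For $D>0$, replace $\varepsilon$ by $-\varepsilon$ and change the sign of the test function.

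Fix an integer $a$ with $n^{-a}=o(h^\beta)$, and let $u$ be $\|D\|$ rounded up to a multiple of $n^{-a}$. Then $|{-D}-u|\le2\eta u$ on $B$. Round the coefficients of a Taylor polynomial of $\xi$ to multiples of $n^{-a}$. For large $K$, this gives $\zeta$ with $|\zeta-\xi|\le\eta u$ on $B$.

Take the test function in the second family with this $B$ and $\zeta$, with $J=u[2j-1,2j+1]$, and with coefficient $\varsigma'\lambda$ for a small fixed rational $\lambda>0$. Its numerators and denominators are bounded by a power of $n$. Its threshold is thus at most $C\log n$, where $C$ does not depend on $K$.

At the residual $y=\varepsilon-D(V)$, the difference of indicators in this test function equals $\Psi_{j,u}$ unless $\Psi^{(1)}=1$. Its absolute value is at most $\Psi^{(2)}$. By (S.2),
$$\Lambda(G,\theta)\ge\lambda\sum_{V_i\in B}A_i1\{T_i=t\}\big\{\varsigma'\Psi_{j,u,i}-2\Psi_i^{(1)}-C(\lambda+\delta)\Psi_i^{(2)}\big\}.$$

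Choose $\eta$, $\lambda$ and $\delta_0$ small. The right side is then a sum of $n$ independent bounded variables, each with mean at least $ch^du^\gamma$ and second moment at most $Ch^du^\gamma$. By Bernstein's inequality, it is at least $cnh^du^\gamma\ge c''K^\gamma\log n$, except with probability at most $n^{-c''K^\gamma}$.

The sum depends on $\theta$ only through $B$, $u$, $j$ and the signs, for which there are polynomially many choices. For large $K$, every $\theta$ with $\|D\|\ge Kh^\beta$ on some cube is therefore excluded with probability tending to one. Since $h^\beta\le\rho_{n,\gamma}$, part (a) follows.

**Part (b).** Let $h=\rho_{n,\gamma}^{1/\beta}$, and let $\varphi$ be a smooth compactly supported real function with $\varphi(0)=2$. Take $\theta_0=0$ and
$$\theta_1(v)=ch^\beta\sum_{j=1}^N\varsigma_j\varphi\{(v-v_j)/h\},$$
with $N\asymp h^{-d}$ separated cells in $S$. For small $c$, these centers belong to $\Theta$. A covering band of half-width at most $ch^\beta$ recovers every sign.

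With probability tending to one, each cell contains $O(nh^d)$ observations. Given the $V_i$, the Hellinger affinity between the two laws of a cell is then at least
$$\exp(-Cc^\gamma nh^{d+\beta\gamma})=n^{-Cc^\gamma}.$$
The Bayes error $e_j$ is at least one quarter of the squared affinity. For small $c$, it follows that $\sum_je_j\to\infty$. As in Step 4 of Section S4, the probability of recovering all signs tends to zero. ∎

## References

Abrevaya, J., Y.-C. Hsu, and R. P. Lieli (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* 33, 485–505.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Compton, S. and G. Valiant (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

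Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423–449.

Fan, Q., Y.-C. Hsu, R. P. Lieli, and Y. Zhang (2022). Estimation of conditional average treatment effects with high-dimensional data. *J. Bus. Econom. Statist.* 40, 313–327.

Huber, P. J. (1981). *Robust Statistics*. Wiley.

Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38, 737–743.

Lee, S., R. Okui, and Y.-J. Whang (2017). Doubly robust uniform confidence band for the conditional average treatment effect function. *J. Appl. Econometrics* 32, 1207–1225.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Meister, A. and M. Reiß (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields* 155, 201–229.

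Mo, R. and H. Wang (2026). Outlier resistant inference for conditional average treatment effect. *Statistica Sinica*, doi:10.5705/ss.202026.0330.

Qiu, Z., X. Wang, X. Song, Y. Wang, and Y. Tang (2026). Robust forest-based estimation of heterogeneous treatment effect under high-dimensional confounding. arXiv:2611.28662.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

Rohde, A. (2008). Adaptive goodness-of-fit tests based on signed ranks. *Ann. Statist.* 36, 1346–1374.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 267–284.

Wang, Q. and C. Gao (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Waudby-Smith, I. and A. Ramdas (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B* 86, 1–27.
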